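\documentclass{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}

\newtheorem{Definition}{Definition}
\newtheorem{Proposition}{Proposition}
\newtheorem{Lemma}{Lemma}
\newtheorem{Corollary}{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\norm}[1]{\lVert#1\rVert}

\begin{document}

\title{A Short Finite Convergence Proof for Switched Tracking of Demonstrations, and What It Requires of the Learner}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Fejlek and Ratschan synthesize feedback controllers by a loop that learns a certificate from demonstrations, tests it on a sample, and requests a new demonstration if the test fails. Their main theorem says that, under five assumptions on the certificates, the demonstrations, their assignment and their tracking, finitely many iterations yield a controller that reaches the goal from every initial state. We give a short proof whose core is a single convergent subsequence of failed samples. Like the original proof, it needs two properties of the learner, which we make explicit: the certificate changes only when the demonstrations do, and its margin of decrease stays bounded away from zero. A deterministic learner that maximizes the margin has both properties, and the statement is false if either is dropped. We also give elementary proofs of the two lemmas that specialize the theorem to LQR tracking.
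\end{abstract}

\section{Introduction}

In this paper, we simplify the convergence analysis of the controller synthesis algorithm of Fejlek and Ratschan~\cite{FR}. The algorithm collects trajectories that lead into a goal set, called demonstrations, and builds a controller that tracks them one after another. A learned function $L$ decides when to switch. A sampled state passes the test of the algorithm if tracking either reaches the goal, or reaches a state of the initial set with at least a fixed fraction $\gamma<1$ of the decrease of $L$ along the tracked demonstration. Every sample that fails receives its own demonstration.

The main theorem of~\cite{FR}, Proposition~2 there, asserts under Assumptions (I)--(V) below that finitely many iterations produce a controller that always reaches the goal. Its proof chains four estimates to obtain a radius of success that is uniform over all demonstrations, all finite sets of them, and all certificates. A packing argument then bounds the number of demonstrations.

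We need neither the radius nor the packing argument. If infinitely many samples failed, then along a subsequence the simulation and its demonstration would change $L$ by the same limiting amount $\Delta<0$. Failure would give $\Delta\geq\gamma\Delta$, which is impossible. For tracking by a linear-quadratic regulator (LQR), we also replace the funnel construction of~\cite{FR} by Gr\"onwall's inequality, and its analysis of gradients at ties by the fact that a nonzero polynomial does not vanish on an open set.

One point in the statement needs care. The algorithm in~\cite{FR} leaves open which certificate the learner selects. The proof there tacitly keeps the certificate fixed once the demonstrations are fixed, and its uniform radius requires a margin of decrease bounded away from zero. We state these two conditions and prove the theorem under them. For a completely arbitrary learner the theorem is false, as we show by one example for each condition. The conditions exclude no run that settles on a final set of demonstrations and a final certificate. We do not treat the separate results of~\cite{FR} on cost.

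Section~\ref{sec:problem} fixes the problem and reviews earlier work. Section~\ref{sec:track} describes the algorithm and states the results. Section~\ref{sec:examples} gives the two examples, and Section~\ref{sec:conclusion} concludes. The proofs of the proposition and the lemmas are in the appendix. The main proof, in Appendix~\ref{app:main}, is independent of the other appendices.

\section{Problem Statement and Related Work}
\label{sec:problem}

Let $F\colon\R^n\times\R^m\to\R^n$ be smooth, and consider the system
\begin{equation}
\label{system}
\dot x=F(x,u).
\end{equation}
We are given a horizon $T>0$, a bounded set $U\subset\R^m$, and sets
\[
G\subset I\subset W\subseteq X\subset\R^n .
\]
The goal set $G$ and the initial set $I$ are compact, the sampled set $W$ is open, and $X$ is bounded. A control law \emph{steers $W$ into $G$} if every closed loop trajectory starting in $W$ visits $G$ in finite time. We want to show that the algorithm finds such a law after finitely many iterations.

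The setting, the algorithm and Assumptions (I)--(V) are those of~\cite{FR}; we follow the version of that paper that has five assumptions and a finite set $\theta$ of time instants. The algorithm builds on LQR-trees~\cite{Tedrake,Reist}, whose guarantees are asymptotic, and on learning control Lyapunov functions from demonstrations~\cite{RS}. A later paper by the same authors~\cite{FR2} refers back to~\cite{FR} for finite convergence, and we know of no other proof.

We keep the outline of the proof in~\cite{FR}: the set of demonstrations stops growing, no counterexample is left at that point, and descent of $L$ gives reachability. The simplification lies in the first step. Our second step is the contrapositive of their argument that a counterexample yields a ball of counterexamples, and our third step is their Proposition~1. We prove all three.

Passing to a convergent subsequence of counterexamples is a classical device in the analysis of cutting-plane methods~\cite{Kelley,BF}. Masti et al.~\cite{Masti} use it for counterexample-guided synthesis of Lyapunov functions for uncertain linear systems. Berger and Sankaranarayanan~\cite{BS} obtain termination from a gap between what the learner enforces and what the verifier checks. The factor $\gamma$ and the margin provide such a gap here.

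\section{Algorithm with Tracking Control}
\label{sec:track}

We first recall the demonstrations, the control law and the synthesis loop. We then specify the learner and state the results, for general tracking and for LQR tracking.

\subsection{The Demonstrator}

\begin{Definition}
A \emph{demonstration} is a solution $d\colon[0,T]\to X$ of~\eqref{system} with $d(T)\in G$, together with its continuous input $\tilde u_d\colon[0,T]\to U$. We call $d(0)$ its \emph{start}. A \emph{demonstrator} returns, for each $x\in W$, a demonstration with start $x$.
\end{Definition}

The demonstrator need not depend continuously on $x$.

\subsection{Switching Control}

Each demonstration $d$ comes with a continuous tracking controller $u^d\colon\R^n\times[0,T]\to\R^m$. We write $y_{x,d}$ for the solution of
\[
\dot y=F(y,u^d(y,t)),\qquad y(0)=x .
\]
As in~\cite{FR}, this solution is assumed to be well defined, that is, to exist on $[0,T]$ and to be unique. We use the following standard fact~\cite[Chapter~II, Theorem~3.2]{Hartman}: for a continuous right-hand side, existence and uniqueness on $[0,T]$ imply
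\begin{equation}
\label{dependence}
x_k\to x\quad\Longrightarrow\quad y_{x_k,d}\to y_{x,d}\ \text{ uniformly on }[0,T].
\end{equation}

An \emph{assignment rule} selects a demonstration $\phi(\cT,x)\in\cT$ for each nonempty finite set $\cT$ of demonstrations and each $x\in\R^n$. We fix such a rule, a number $\gamma\in(0,1)$, and time instants $0=\theta_0<\theta_1<\dots<\theta_N=T$. We put $\theta=\{\theta_1,\dots,\theta_N\}$.

\begin{Definition}
The \emph{margin} of a continuous function $L\colon\R^n\to\R$ on $\cT$ is
\[
\mu(L,\cT)=\min_{d\in\cT}\ \min_{1\leq j\leq N}\bigl[L(d(\theta_{j-1}))-L(d(\theta_j))\bigr].
\]
The function $L$ is \emph{compatible} with $\cT$ if its margin is positive.
\end{Definition}

For a compatible $L$, summation over $j$ gives
\begin{equation}
\label{margin}
L(d(t))-L(d(0))\leq-\mu(L,\cT)\qquad\text{for all }d\in\cT,\ t\in\theta .
\end{equation}

\begin{Definition}
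Let $d=\phi(\cT,x)$ and $y=y_{x,d}$. The state $x$ \emph{passes} for $(\cT,L)$ if there is a $t\in[0,T]$ such that
\begin{itemize}
\item[\textup{(G)}] $y(t)\in G$, or
\item[\textup{(D)}] $t\in\theta$, $y(t)\in I$ and $L(y(t))-L(x)\leq\gamma\,[L(d(t))-L(d(0))]$.
\end{itemize}
Otherwise, $x$ \emph{fails}.
\end{Definition}

The \emph{switching control law} of $(\cT,L)$ tracks $\phi(\cT,x)$ from the current state $x$ until the first time at which (G) or (D) holds, or for time $T$ if there is none. Unless the goal has been reached, it then switches: it resets the clock and starts again from the new state. If $L$ is compatible and all states of $I$ pass, then $L$ is a \emph{reachability certificate} in the terminology of~\cite{FR}.

\subsection{Controller Synthesis Algorithm}

The certificate candidates form a family $\{L_p\mid p\in P\}$, where $P$ is a compact set of parameter vectors and $(p,x)\mapsto L_p(x)$ is continuous. Algorithm~\ref{alg} is Algorithm~2 of~\cite{FR}. It has no stopping rule, so we consider its infinite run. Its output at any iteration is the switching control law of the current pair $(\cT,L)$.

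\begin{algorithm}[htb]
\caption{Controller and certificate synthesis~\cite{FR}}
\label{alg}
\begin{enumerate}
\item Take a nonempty finite set $\cT$ of demonstrations and a sequence of samples in $W$ that is dense in $W$.
\item Repeat:
\begin{enumerate}
\item Select a candidate $L=L_p$ that is compatible with $\cT$.
\item Take the next sample $x$. If $x$ fails for $(\cT,L)$, obtain a demonstration with start $x$ from the demonstrator and put it into $\cT$.
\end{enumerate}
\end{enumerate}
\end{algorithm}

\subsection{Learning the Reachability Certificate}

We call the procedure in step 2(a) the \emph{learner}. The two conditions announced in the introduction are the following.
\begin{itemize}
\item[(L1)] From some iteration on, the selected candidate changes only if $\cT$ has changed.
\item[(L2)] There is a $\mu_0>0$ such that every selected candidate has margin at least $\mu_0$ on the current set $\cT$.
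\end{itemize}
Condition (L1) holds whenever the learner is deterministic, that is, a function of $\cT$. Condition (L2) holds whenever the compatibility inequalities are solved with a fixed margin. We will see below that it also holds for natural learners that are not given a margin in advance.

\subsection{Algorithm Properties}

The five assumptions of~\cite{FR} read as follows in our notation.
\begin{itemize}
\item[(I)] There are $p^*\in P$ and $\mu^*>0$ such that $\mu(L_{p^*},\cT)\geq\mu^*$ for every set $\cT$ of the run.
\item[(II)] There is an $\varepsilon_0>0$ such that each demonstration $d$ has an instant $t\in\theta$ for which the open $\varepsilon_0$-ball around $d(t)$ lies in $I$ or in $G$. Since $G\subset I$, the ball lies in $I$ in both cases.
\item[(III)] For each $\alpha>0$ there is a $\beta>0$ such that, for all $\cT$ and $x$, if some demonstration in $\cT$ starts at distance less than $\beta$ from $x$, then $\phi(\cT,x)$ starts at distance less than $\alpha$ from $x$.
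\item[(IV)] For all $\cT$ and $x$, every neighbourhood of $x$ contains an open ball on which $\phi(\cT,\cdot)$ equals $\phi(\cT,x)$.
\item[(V)] For each $\varepsilon>0$ there is a $\delta>0$ such that, for all demonstrations $d$ and states $x$, $\norm{x-d(0)}<\delta$ implies $\norm{y_{x,d}(t)-d(t)}<\varepsilon$ on $[0,T]$.
\end{itemize}

\begin{Proposition}
\label{prop:main}
Let Assumptions \textup{(I)--(V)} hold, and let the learner meet \textup{(L1)} and \textup{(L2)}. Then, after finitely many iterations of Algorithm~\ref{alg}, the pair $(\cT,L)$ no longer changes, every state of $W$ passes, and the switching control law steers $W$ into $G$. If the balls in \textup{(II)} can all be chosen in $G$, then \textup{(L2)} is not needed.
\end{Proposition}

Conversely, a run in which $(\cT,L)$ eventually stops changing meets (L1). It also meets (L2), because only finitely many margins occur. So the proposition covers every run that has a final pair. Assumption (I) serves only to make the learning step feasible. The proof remains the same if each demonstration has its own finite set $\theta$, a variant mentioned in~\cite{FR}.

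Under (I), a learner that maximizes the margin over $P$ meets (L2) with $\mu_0=\mu^*$. For a deterministic learner of this kind, the proposition therefore needs nothing beyond (I)--(V).

The same is true of a deterministic choice of a Chebyshev center, the selection strategy implemented in~\cite{FR}. Here we let $L_p=p^\top f$ with $f$ continuous, and let $P$ be a convex polytope with nonempty interior. The learner returns the center of a largest ball in $P$ that satisfies the constraints $p^\top g\geq0$, where $g=f(d(\theta_{j-1}))-f(d(\theta_j))$ for $d\in\cT$ and $1\leq j\leq N$. The vectors $g$ are uniformly bounded and $(p^*)^\top g\geq\mu^*$. Hence some ball in $P$ near $p^*$, of radius $r>0$, satisfies all constraints of the run. Every returned center $p$ then satisfies $p^\top g\geq r\norm{g}\geq r\mu^*/\norm{p^*}$, which gives (L2).

\subsection{The Algorithm with LQR Tracking}

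Now let $u^d$ be the LQR tracking controller of $d$, with positive definite cost matrices that do not depend on $d$. Let $S_d$ be the corresponding solution of the Riccati equation (see Appendix~\ref{app:lqr}). The assignment rule of~\cite{FR} is
\begin{equation}
\label{rule}
\phi(\cT,x)\in\operatorname*{arg\,min}_{d\in\cT}V_d(x),\qquad
V_d(x)=(x-d(0))^\top S_d(0)(x-d(0)).
\end{equation}
The next two statements are Lemmas~1 and~2 of~\cite{FR}. The first is proved there by adapting a funnel construction of Tobenkin et al.~\cite{Tobenkin}.

\begin{Lemma}
\label{lem:track}
LQR tracking meets Assumption \textup{(V)}.
\end{Lemma}

\begin{Lemma}
\label{lem:rule}
Rule~\eqref{rule} meets Assumption \textup{(III)} however ties are resolved, and ties can be resolved so that it meets Assumption \textup{(IV)}.
\end{Lemma}

\begin{Corollary}
Let Algorithm~\ref{alg} use LQR tracking, with closed loop solutions existing on $[0,T]$, and rule~\eqref{rule} with ties resolved as in Lemma~\ref{lem:rule}. If \textup{(I)}, \textup{(II)}, \textup{(L1)} and \textup{(L2)} hold, then after finitely many iterations its control law steers $W$ into $G$.
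\end{Corollary}

\section{Examples}
\label{sec:examples}

This section shows that neither (L1) nor (L2) can be dropped from Proposition~\ref{prop:main}. It is not used in any proof. In both examples, Assumptions (I)--(V) hold, yet no iteration yields a law that steers $W$ into $G$. This remains so for any choice of switching times at most $T$ apart.

We take the scalar system $\dot x=u$ with $T=1$, $\theta=\{1\}$, $\gamma=\frac12$ and
\[
G=\{0\},\qquad I=[-5,5],\qquad W=(-6,6),\qquad X=U=[-6,6].
\]
The demonstrator returns $d_s(t)=(1-t)s$ for the start $s$. Initially $\cT=\{d_{-1},d_1\}$, and the dense sequence of samples is arbitrary. Tracking replays the input of the demonstration, so $y_{x,d_s}(t)=x-ts$. Assumption (II) holds because all demonstrations end at $0$, and (V) holds with $\delta=\varepsilon$.

We begin with the rule that selects the nearest start, breaking ties by a fixed order. Each example modifies it only at states whose distance from all starts exceeds $1$, so (III) holds with $\beta=\min\{\alpha,1\}$. The states assigned to a demonstration always form a union of nondegenerate intervals, so (IV) holds too.

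\begin{description}
\item[A changing certificate.]
For the initial set $\cT$, reassign the interval $(3,4]$ to $d_{-1}$. Take the two candidates $L_0(x)=|x|$ and $L_1(x)=\min\{|x|,4-|x|\}$, both of margin $1$. Let the learner select $L_1$ if the next sample lies in $(3,4]$, and $L_0$ otherwise.

A sample with $|x|\leq1$ reaches $G$. Every other sample ends in $I$ and lowers the selected candidate by $1$. So all samples pass, $\cT$ never changes, and (I) and (L2) hold. However, between two switches a state in $(3,4]$ moves right by at most $1$, and a state in $(4,5]$ moves left by at most $1$. A trajectory starting in $(3,5]$ thus never leaves that interval.

\item[A vanishing margin.]
Take $L_p(x)=\min\{|x|,\max\{p,1-x\}\}$ for $p\in[0,1]$. Then $L_p(x)=|x|$ for $x\leq\frac12$, and $L_p(x)=p$ for $x\geq1$. Let the learner select $p=(6-s)/10$, where $s$ is the largest start in $\cT$. This learner meets (L1), and $0<p\leq\frac12$.

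First run the algorithm with the unmodified rule. As long as all added starts exceed $1$, every sample $x\leq1$ passes as in the first example. By induction, all added starts do exceed $1$. Hence $L_p$ has margin $p$, and (I) holds with $p^*=1$. A state $x\in(s+p/2,s+p)\subset W$ is assigned to $d_s$. Its simulation stays positive, and
\[
L_p(x-s)-L_p(x)=x-s-p>-p/2=\gamma\,[L_p(0)-L_p(s)].
\]
So this whole interval fails. By density, each set $\cT$ of the run is used for only finitely many samples.

For each such $\cT$, choose $c_\cT\in(-6,-5)$ below all of those samples, and reassign $(-\infty,c_\cT]$ to $d_1$. The run does not change. But now the control law of each $\cT$ drives the state $c_\cT\in W$ to the left forever.
\end{description}

\section{Conclusion}
\label{sec:conclusion}

We have derived finite convergence of the algorithm of Fejlek and Ratschan from one convergent subsequence, closedness of the test, and descent of the certificate. The proof works under their five assumptions for every learner that keeps its certificate while the demonstrations are unchanged and whose margin stays bounded away from zero. Neither condition on the learner can be omitted. For LQR tracking, the assumptions on tracking and assignment follow from Gr\"onwall's inequality and an elementary resolution of ties.

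\appendix

\section{LQR Tracking}
\label{app:lqr}

This appendix is needed only for the two lemmas. We use Gr\"onwall's inequality in the following form: if a $C^1$ curve satisfies $\norm{\dot z}\leq C\norm{z}$ on an interval, then $\norm{z(t')}\leq e^{C|t'-t|}\norm{z(t)}$ for all $t,t'$ in that interval.

Fix positive definite matrices $Q$, $R$ and $Q_0$. Let $A(t)$ and $B(t)$ be the derivatives of $F$ in $x$ and $u$ at $(d(t),\tilde u_d(t))$. The finite-horizon LQR theorem~\cite[Section~6.1]{Liberzon} states that
\[
-\dot S=Q+SA+A^\top S-SBR^{-1}B^\top S,\qquad S(T)=Q_0,
\]
has a symmetric solution $S_d$ on $[0,T]$, and that
\[
\xi^\top S_d(t)\xi=\min_v\Bigl[z(T)^\top Q_0z(T)+\int_t^T\bigl(z^\top Qz+v^\top Rv\bigr)\,\mathrm{d}\tau\Bigr],
\]
where $\dot z=Az+Bv$ and $z(t)=\xi$. The minimum is attained by $v=-Kz$ with $K=R^{-1}B^\top S_d$. The tracking controller is
\[
u^d(x,t)=\tilde u_d(t)-K(t)(x-d(t)).
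\]

There are constants $c_1,c_2,\kappa>0$, independent of $d$ and $t$, such that
\begin{equation}
\label{bounds}
c_1\norm{\xi}^2\leq\xi^\top S_d(t)\xi\leq c_2\norm{\xi}^2,\qquad \norm{K(t)}\leq\kappa .
\end{equation}
Indeed, $\norm{A}$ and $\norm{B}$ have a common bound $a>0$ because $X\times U$ is bounded. As in~\cite{FR}, the input $v=0$ gives the upper bound, with $c_2=(\norm{Q_0}+T\norm{Q})e^{2aT}$. Hence we can take $\kappa=\norm{R^{-1}}ac_2$. The optimal trajectory then satisfies $\norm{\dot z}\leq a(1+\kappa)\norm{z}$, so its terminal cost alone gives the lower bound, with $c_1=\lambda_{\min}(Q_0)e^{-2a(1+\kappa)T}$.

\section{Proof of Proposition~\ref{prop:main}}
\label{app:main}

\begin{proof}
\textbf{1.} \emph{Only finitely many samples fail.} Suppose that samples $x_1,x_2,\dots$ fail, in this order. Let $L_{p_k}$, $d_k$ and $y_k$ be the candidate, the assigned demonstration and the simulation used to test $x_k$. Let $t_k\in\theta$ be the instant that (II) provides for $d_k$. Since $X$ is bounded and $P$ is compact, we may pass to a subsequence with
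\[
(x_k,\,d_k(t_k),\,p_k)\to(a,b,p).
\]
When $x_k$ is tested, $\cT$ already contains a demonstration with start $x_{k-1}$, and $x_k-x_{k-1}\to0$. Hence $x_k-d_k(0)\to0$ by (III), and then $y_k(t_k)-d_k(t_k)\to0$ by (V). By (II), $y_k(t_k)\in I$ for large $k$. (If the balls of (II) lie in $G$, then $y_k(t_k)\in G$, which is already a contradiction.) As $x_k$ fails,
\[
L_{p_k}(y_k(t_k))-L_{p_k}(x_k)>\gamma\,\bigl[L_{p_k}(d_k(t_k))-L_{p_k}(d_k(0))\bigr].
\]
The left side and the bracket both tend to $\Delta=L_p(b)-L_p(a)$. So $\Delta\geq\gamma\Delta$, that is, $\Delta\geq0$. But the bracket is at most $-\mu_0$ by~\eqref{margin} and (L2), a contradiction.

\medskip
\textbf{2.} \emph{Eventually every state passes.} By part~1 and (L1), from some iteration on the pair $(\cT,L)$ is constant and all samples pass. These remaining samples are still dense in the open set $W$. Let $x\in W$ and $d=\phi(\cT,x)$. By (IV), $x$ is a limit of remaining samples $z_k$ that are assigned to $d$. Along a subsequence, they all pass by the same condition, (G) or (D), at times $\tau_k\to\tau$. By~\eqref{dependence}, $y_{z_k,d}(\tau_k)\to y_{x,d}(\tau)$. The sets $G$, $I$ and $\theta$ are closed, and $L$ and $d$ are continuous. So $x$ meets that condition at time $\tau$.

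\medskip
\textbf{3.} \emph{The control law reaches $G$.} Start the switching control law of the final pair in $W$. By part~2 and~\eqref{margin}, each tracking period either reaches $G$, or ends in $I\subset W$ and lowers $L$ by at least $\gamma\mu(L,\cT)>0$. Since $L$ is bounded below on the compact set $I$, the latter happens only finitely often.
\end{proof}

\section{Proof of Lemma~\ref{lem:track}}

\begin{proof}
Let $\Lambda$ be a Lipschitz constant of $F$ on a ball that contains all points within distance $1+\kappa$ of $X\times U$, and put $C=\Lambda(1+\kappa)$. This constant does not depend on $d$. While the error $z=y_{x,d}-d$ satisfies $\norm{z}\leq1$, the bound~\eqref{bounds} on $K$ gives
\[
\norm{\dot z}=\norm{F(d+z,\tilde u_d-Kz)-F(d,\tilde u_d)}\leq C\norm{z}.
\]
Let $\norm{z(0)}<\delta=e^{-CT}\min\{\varepsilon,1\}$. By Gr\"onwall's inequality, $\norm{z}<\min\{\varepsilon,1\}$ on every interval $[0,t]\subseteq[0,T]$ on which $\norm{z}\leq1$. So there is no first time with $\norm{z}=1$, and the bound holds on all of $[0,T]$.
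\end{proof}

\section{Proof of Lemma~\ref{lem:rule}}

\begin{proof}
Assumption (III) follows as in~\cite{FR}. If $d=\phi(\cT,x)$ and $d'\in\cT$, then~\eqref{bounds} gives
\[
c_1\norm{x-d(0)}^2\leq V_d(x)\leq V_{d'}(x)\leq c_2\norm{x-d'(0)}^2 ,
\]
so we can take $\beta=\alpha\sqrt{c_1/c_2}$.

For (IV), keep one demonstration of $\cT$ for each distinct polynomial $V_d$. Let $C_d$ be the open set on which $V_d$ is strictly smaller than all the other kept polynomials. A nonzero polynomial has a nowhere dense zero set, so the union of the sets $C_d$ is dense. As there are finitely many of them, their closures cover $\R^n$.

Assign each $x$ to a kept $d$ with $x\in\overline{C_d}$. By continuity, $d$ is a minimizer in~\eqref{rule}, so this resolves the ties. In particular, all of $C_d$ is assigned to $d$. Every neighbourhood of $x$ meets the open set $C_d$, and hence contains an open ball assigned to $d$.
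\end{proof}

\end{document}
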